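# Exact Tropical Computation with Sum-Aggregated Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacciu, Landolfi and Numeroso showed that a sum-aggregated Graph Neural Network (GNN), placed between the Maslov quantization maps, approximates shortest-path distances once its parameters are tuned to the graph and to the tolerance. We remove both the error and the tuning, and we determine what this costs. A single continuous network with two message channels computes exact distances on all graphs with non-negative real weights. With $m$ channels and maximum degree $\Delta$, the optimal depth for exact $k$-hop distances is $\Theta(k\lceil\Delta/m\rceil)$. The lower bound allows unlimited precision, node identifiers, and all layers definable in an o-minimal structure.

## 1 Introduction

Many dynamic programming (DP) algorithms repeatedly take a minimum over the neighbors of a node, and this resemblance to message passing underlies the theory of algorithmic alignment [20]. For a graph with weights $\mathbf W$, the Bellman-Ford step and a sum-aggregated GNN layer are

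$$\mathbf d_v^{(k+1)}=\min\Big(\mathbf d_v^{(k)},\ \min_{u\in N(v)}\mathbf W_{uv}+\mathbf d_u^{(k)}\Big),\tag{BF}$$

$$\mathbf x_v^{(t+1)}=\mathrm{UPD}_t\Big(\mathbf x_v^{(t)},\ \sum_{u\in N(v)}\mathrm{MSG}_t\big(\mathbf x_v^{(t)},\mathbf x_u^{(t)},\mathbf W_{uv}\big)\Big).\tag{GNN}$$

The *width* of the network is the dimension of its messages, and its *depth* is the number of layers.

The extrapolation guarantees for Bellman-Ford in [14, 18] replace the sum by a minimum. Bacciu et al. [4] keep the sum. Given a graph, a number of hops $k$ and a tolerance $c>0$, they construct a Graph Isomorphism Network [GIN, 19] with an encoder and a decoder whose error on $\mathbf d^{(k)}$ is at most $c$. Rosenbluth et al. [15] approximate a maximum by sums on graphs of all sizes, with a network of size $O(1/c)$, provided that the features are bounded.

Exact results are known for inputs with a bounded number of bits [5, 8]. In particular, Fetrat Qharabagh et al. [8] learn Bellman-Ford for $l$-bit data and degree at most $\Delta$, in dimension $O(l\Delta^2)$. For real inputs, $\Delta$ power sums determine $\Delta$ numbers [6, 21], which gives an exact network of width $\Delta$. Wagstaff et al. [16] show that a *single* continuous sum of smaller dimension cannot determine their maximum. This leaves open how much depth can save. Depth-width bounds based on counting bits [11] do not apply to real-valued messages.

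We answer this question for *tame* networks, a class defined in Section 2 that includes those built from ReLU, exponentials, logarithms, arithmetic and comparisons.

**Theorem.** *For every $m\ge1$, one continuous recurrent network of width $m+1$ computes $\mathbf d^{(k)}$ exactly, for all $k$ and all weighted graphs, within $1+k\lceil\Delta/m\rceil$ layers, where $\Delta\ge1$ bounds the degrees. Moreover, let $T(k,\Delta,m)$ be the least depth of a tame network of width $m$ that computes $\mathbf d^{(k)}$ exactly on all weighted graphs of maximum degree at most $\Delta$. For $k\ge3$ and $\Delta\ge2$,*

$$\frac{k}{32}\Big\lceil\frac\Delta m\Big\rceil<T(k,\Delta,m)\le k\Big\lceil\frac\Delta m\Big\rceil.\tag{1}$$

Thus width and depth can be exchanged at a linear rate, and the costs of successive hops add up in the worst case. In contrast, every positive tolerance is attainable at width one and depth $k+1$. Our messages depend on the receiver, as in the general GNN equation of [4] but not in its GIN construction. We show that without such a change neither exactness nor bounded error on all graphs is possible.

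## 2 Background on tropical algebra and tame networks

**Tropical semiring.** Let $\mathbb T=\mathbb R\cup\{\infty\}$, with $\oplus=\min$ and $\odot=+$. Graphs are finite, simple and undirected, with non-negative real edge weights and a source $s$. The matrix $\mathbf W$ is $0$ on the diagonal and $\infty$ on non-edges. Let $\boldsymbol\chi_s$ be $0$ at $s$ and $\infty$ elsewhere. Starting from $\mathbf d^{(0)}=\boldsymbol\chi_s$, eq. (BF) gives $\mathbf d^{(k)}=\mathbf W^{\odot k}\odot\boldsymbol\chi_s$. Its $v$-th entry is the least weight of a path from $s$ to $v$ with at most $k$ edges.

**Maslov quantization.** For $h>0$, let $Q_h(x)=e^{-x/h}$ with $Q_h(\infty)=0$, and let $D_h$ be its inverse [10]. Our constructions use the encoder $Q_1$ and the decoder $D_1$. Put $\mathbf A_{uv}=Q_1(\mathbf W_{uv})$ and $\mathbf q_v^{(k)}=Q_1(\mathbf d_v^{(k)})$. Then $\mathbf q^{(0)}$ is the basis vector $\mathbf e_s$, and

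$$\mathbf q_v^{(k+1)}=\max\Big(\mathbf q_v^{(k)},\ \max_{u\in N(v)}\mathbf A_{uv}\mathbf q_u^{(k)}\Big).\tag{2}$$

We call the numbers $\mathbf A_{uv}\mathbf q_u^{(k)}$ the *offers* to $v$ at step $k$.

**Tame networks.** Fix an o-minimal expansion of the real field that contains $\exp$. By Wilkie's theorem [17], $(\mathbb R,+,\cdot,<,\exp)$ is one. A set or map is *tame* if it is definable in this structure, with real parameters. Semi-algebraic maps, logarithm, sigmoid and softmax are tame, and tame maps need not be continuous. We use three standard facts [7, Chapters 1, 6 and 7].

- Tameness is preserved by first-order definitions, and in particular by composition.
- A tame map on a non-empty open box is $C^1$ on some non-empty open sub-box.
- If $X\subseteq\mathbb R^a\times\mathbb R^b$ is tame, there is a tame map $z$ with $(x,z(x))\in X$ for every $x$ in the projection of $X$ (*definable choice*).

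A network is tame if all its maps $\mathrm{MSG}_t$ and $\mathrm{UPD}_t$ are tame and everywhere defined. States may have any finite dimension. Initial states do not depend on the weights, and the output at a node is a function of its final state.

## 3 Exact computation capabilities of GNNs

As in [4], arithmetic is over the reals, and the statements concern representation rather than training. We write $\sigma$ for ReLU.

**Uniform approximation.** We begin with a simple baseline: the dependence on the graph disappears if each node chooses its own $h$. Scaling by the logarithm of the degree also appears in [6].

**Proposition 1.** *For every $c>0$ there is a sequence of tame layers of width one such that, for every weighted graph and every $k$, the output after $k+1$ layers lies between $\mathbf d^{(k)}-c$ and $\mathbf d^{(k)}$.*

*Proof.* The first layer sums the constant $1$ to obtain $\deg v$. Start from $x=\mathbf e_s$, and in layer $j+1$ set

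$$x_v\leftarrow\Big(x_v^{1/h}+\sum_{u\in N(v)}(\mathbf A_{uv}x_u)^{1/h}\Big)^h,\qquad h=\frac{c}{j(j+1)\ln(\deg v+2)}.$$

This is the corresponding maximum in eq. (2), multiplied by a factor between $1$ and $(\deg v+1)^h\le e^{c/(j(j+1))}$. Since $\sum_{j\ge1}1/(j(j+1))=1$, induction gives $\mathbf q^{(k)}\le x\le e^c\mathbf q^{(k)}$. Now apply $D_1$. □

**Exact shortest path.** To remove the error, each node raises a threshold until no offer exceeds it, without ever passing the largest offer. Repeatedly discarding the values below an average is an old device [12], and finite-time computation of a maximum from superposed signals was studied in [13]. The next lemma discards $m$ values at once using $m$ sums. The related problem of approximating the largest root from the leading coefficients is treated in [2].

**Lemma 1.** *For all $n,m\ge1$ there is a continuous semi-algebraic map $\rho_n:\mathbb R^m\to\mathbb R$ such that, whenever $r_1\le\dots\le r_n$ and $p_i=\sum_l r_l^i$,*

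$$r_{\min(m,n)}\le\rho_n(p_1,\dots,p_m)\le r_n.$$

*Proof.* Let $\mu=\min(m,n)$. Define $e_0=1$ and $e_i=\frac1i\sum_{l=1}^i(-1)^{l-1}e_{i-l}\,p_l$ for $1\le i\le\mu$. Let $\rho_n(p)$ be the largest real part of a root of

$$\sum_{i=0}^{\mu}(-1)^i\frac{\binom\mu i}{\binom ni}\,e_i\,z^{\mu-i}.\tag{3}$$

This polynomial is monic, so $\rho_n$ is continuous and semi-algebraic.

If the $p_i$ are the power sums of $r$, Newton's identities show that the $e_i$ are its elementary symmetric polynomials. Then (3) is $\mu!/n!$ times the $(n-\mu)$-th derivative of $\prod_l(z-r_l)$. By Rolle's theorem, the derivative of a real-rooted polynomial is real-rooted, and its $i$-th smallest root lies between the $i$-th and $(i+1)$-th roots of the original. After $n-\mu$ differentiations, the $i$-th root lies in $[r_i,r_{i+n-\mu}]$. Take $i=\mu$. □

**Proposition 2.** *Let $m\ge1$.*

*(a) There is a network of width $m+1$, depending only on $m$, with the following property. Given any weighted graph of maximum degree at most $\Delta$, where $\Delta\ge1$, and given $k$ as an input feature, it outputs $\mathbf d^{(k)}$ at every depth $T\ge1+k\lceil\Delta/m\rceil$. Between $Q_1$ and $D_1$ it consists of one initial layer followed by copies of a single layer, both continuous and semi-algebraic.*

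*(b) If the network may depend on $\Delta$, then width $m$ and depth $k\lceil\Delta/m\rceil$ suffice.*

*Proof.* Nodes of different degrees work at different speeds, so we coordinate them with a local synchronizer in the manner of [3]. The initial layer computes $\delta_v=\max(1,\deg v)$. Besides $\delta_v$ and $k$, node $v$ stores a step number $j_v$, a current value $x_v$, a previous value $x_v^-$, a threshold $\theta_v$ and a counter $n_v$. Initially

$$j_v=0,\qquad x_v=x_v^-=\theta_v=[\mathbf e_s]_v,\qquad n_v=\delta_v.$$

The output is $D_1(x_v)$. In the repeated layer, the message from $u$ to $v$ is

$$\big(\sigma(j_v-j_u),\,r,\,r^2,\dots,r^m\big),\qquad r=\sigma(o-\theta_v),\quad o=\mathbf A_{uv}\big(x_u-\sigma(j_u-j_v)(x_u-x_u^-)\big).$$

Let $(b,p)$ be the sum received by $v$. If $b\ge1$ or $j_v=k$, the node is idle and keeps its state. Otherwise it first sets $\theta_v\leftarrow\theta_v+\rho_{n_v}(p)$, and then

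$$\begin{cases}n_v\leftarrow n_v-m&\text{if }n_v>m,\\ (j_v,x_v^-,x_v,n_v)\leftarrow(j_v+1,\,x_v,\,\theta_v,\,\delta_v)&\text{otherwise.}\end{cases}$$

*Correctness.* The following statements hold initially, and we show that each layer preserves them.

1. $|j_u-j_v|\le1$ on every edge.
2. $x_v=\mathbf q_v^{(j_v)}$, and $x_v^-=\mathbf q_v^{(j_v-1)}$ if $j_v\ge1$.
3. $\mathbf q_v^{(j_v)}\le\theta_v\le\mathbf q_v^{(j_v+1)}$, and at most $n_v$ offers to $v$ at step $j_v$ exceed $\theta_v$.

A node advances only when no neighbor is behind it, which preserves statement 1. If $v$ is not idle, each neighbor has $j_u\in\{j_v,j_v+1\}$, so $o=\mathbf A_{uv}\mathbf q_u^{(j_v)}$ by statement 2. At most $n_v$ of the residuals $r$ are positive. Pad the positive ones with zeros to a list of length $n_v$, whose power sums are $p$.

By Lemma 1, $\rho_{n_v}(p)$ lies between $0$ and the largest entry of this list. Hence the new threshold still satisfies the inequalities in statement 3. By the same lemma, at most $n_v-\min(m,n_v)$ offers exceed it. If $n_v>m$, this is statement 3 for the new counter. If $n_v\le m$, no offer exceeds the threshold, so it equals $\mathbf q_v^{(j_v+1)}$ by eq. (2). Statements 2 and 3 then hold for the next step.

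*Depth.* Suppose that all step numbers are at least $j$, where $j<k$. A node with $j_v=j$ is then never idle before it advances, and it advances within $\lceil\Delta/m\rceil$ layers. Hence all step numbers equal $k$ after $k\lceil\Delta/m\rceil$ repeated layers, and the states no longer change.

*Continuity.* Every case distinction tests whether an integer $i$ is at least $1$. It can therefore be written as a convex combination with weight $\sigma(i)-\sigma(i-1)$. Formula (3) defines $\rho_n(p)$ continuously and semi-algebraically for all real $n\ge m$. For $n<m$, interpolate linearly between $\rho_1,\dots,\rho_m$, and use $\rho_1$ for $n\le1$. This proves (a).

For (b), set $\delta_v=\Delta$ at every node. All nodes then advance simultaneously, so the initial layer and the first message coordinate can be dropped. □

Zero weights give reachability and unit weights give hop distances, so all three tasks of [4] are solved with $c=0$. For $m=1$ we have $\rho_n(p)=p_1/n$. Products and quotients of non-negative numbers become sums and differences under $D_1$, so this width-two network uses only affine maps, ReLU and the Maslov maps.

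The input $k$ is optional. Without the test $j_v=k$, the same proof shows that $v$ outputs its true distance from layer $1+k\lceil\Delta/m\rceil$ onwards, whenever some shortest path to $v$ has at most $k$ edges. The proof also applies to any DP obtained from eq. (BF) by replacing $\mathbf W_{uv}+\mathbf d_u$ with another function of $\mathbf W_{uv}$ and $\mathbf d_u$, since only the formula for the offers changes.

**Optimal depth.** We first bound what adaptive sums can reveal about a minimum. Let $I$ be a bounded open interval, and let $w^1,\dots,w^P\in I^n$ be hidden vectors. A *sum query* names one vector $w^g$ and tame functions $\varphi_1,\dots,\varphi_n:I\to\mathbb R$. Its answer is $\sum_i\varphi_i(w_i^g)$. A *strategy* chooses each query as an arbitrary function of the previous answers. All intervals and boxes below are non-empty and open.

Rank arguments for real-valued communication go back to Abelson [1]. They do not suffice at a generic input, where the minimum is locally a single coordinate. We must keep many coordinates close to a tie, although tame functions can be singular precisely at ties. Condition (B) in the proof resolves this difficulty.

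**Lemma 2.** *Suppose that a strategy queries each vector at most $\kappa$ times, where $2\kappa<n$. Then there are an interval $J\subseteq I$ and tame maps $\gamma^1,\dots,\gamma^P:J\to I^n$, with $\min_i\gamma_i^g(y)=y$, such that all inputs*

$$\big(\gamma^1(y_1),\dots,\gamma^P(y_P)\big),\qquad y_1,\dots,y_P\in J,$$

*produce the same sequence of answers.*

*Proof.* We choose the answers one at a time, while shrinking an interval $J$ that is shared by all vectors.

*The invariant.* Consider a vector that has received $j$ queries. Collect their functions into maps $\psi_i:I\to\mathbb R^j$, and their answers into $a\in\mathbb R^j$. Call $w\in I^n$ *consistent* if $\sum_i\psi_i(w_i)=a$. If all $P$ vectors are consistent then, by induction on the queries, the strategy receives exactly the answers chosen so far.

For each vector we maintain a partition $\{1,\dots,n\}=Z\sqcup U\sqcup C$ and, for $i\in U$, intervals $I_i\subseteq I$ lying above $J$. Put $B_U=\prod_{i\in U}I_i$, which is a single point if $U$ is empty, and $B=B_U\times J^C$. For $i\in U\cup C$, the map $\psi_i$ is required to be $C^1$ on the corresponding factor of $B$. For $(u,y)\in B$ define

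$$S(u,y)=\sum_{i\in U}\psi_i(u_i)+\sum_{i\in C}\psi_i(y_i),$$

$$R(u)=\operatorname{span}\{\psi_i'(u_i):i\in U\},\qquad V=\operatorname{span}\{\psi_i'(\xi):i\in C,\ \xi\in J\}.$$

We maintain two conditions.

- **(A)** Every point of $B$ extends to a consistent vector whose $Z$-coordinates are at least $\sup J$.
- **(B)** $V\subseteq R(u)$ for every $u\in B_U$.

They hold initially with $J=I$ and $C=\{1,\dots,n\}$. They also survive any shrinking of the intervals, so work on one vector preserves them for the others. We show that a query can be answered while removing at most two indices from $C$.

*Repairing (B).* Suppose we know only that

$$\dim(R(u)+V)\le\dim R(u)+1\qquad\text{for all }u\in B_U.\tag{4}$$

Shrink $B_U$ around a point where $\dim R(u)$ is maximal, so that this dimension is a constant $r$. If (B) still fails, choose $u$, $i\in C$ and $\xi\in J$ with $\psi_i'(\xi)\notin R(u)$. For $(u',\xi')$ near $(u,\xi)$, the space $R(u')+\mathbb R\psi_i'(\xi')$ has dimension $r+1$. By (4) it equals $R(u')+V$.

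Shrink $B_U$ accordingly, and move $i$ to $U$ with a small interval $I_i\subset J$ around $\xi$. Replace $J$ by a subinterval below $I_i$. Now (B) holds. This repair removes at most one index from $C$, and it preserves (A) because it only shrinks $B$ and $J$.

*A new query.* Let $\varphi_1,\dots,\varphi_n$ be the new functions, and shrink the intervals so that those indexed by $U\cup C$ are $C^1$. Put $\tilde\psi_i=(\psi_i,\varphi_i)$, and define $\tilde S,\tilde R,\tilde V$ accordingly. By (B), deleting the last coordinate maps $\tilde R(u)+\tilde V$ onto $R(u)$. Therefore

$$\dim(\tilde R(u)+\tilde V)\le\dim R(u)+1\le\dim\tilde R(u)+1.$$

One repair gives (B) for $\tilde\psi$, while (A) still holds for the old answers.

Whether given $Z$-coordinates extend $(u,y)$ as in (A) depends only on $S(u,y)$. By definable choice we may take them to be $z(S(u,y))$, with $z$ tame. On this extension, the new query has the value

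$$f(u,y)=\sum_{i\in U}\varphi_i(u_i)+\sum_{i\in C}\varphi_i(y_i)+\sum_{i\in Z}\varphi_i\big(z_i(S(u,y))\big).$$

The function $f$ is tame and depends only on $\tilde S(u,y)$.

*Smoothness at a tie.* Fix $\bar y=(\xi,\dots,\xi)\in J^C$, and let $f_0(u)=f(u,\bar y)$. Shrink $B_U$ so that $f_0$ is $C^1$ and $\dim\tilde R(u)$ is a constant $r$. Take any $u_0\in B_U$.

By (B), the differential of $\tilde S$ at $(u,y)$ has image $\tilde R(u)$. By the constant rank theorem, $\tilde S$ maps a neighborhood of $(u_0,\bar y)$ onto an $r$-dimensional $C^1$ submanifold $M$. The map $u\mapsto\tilde S(u,\bar y)$ also has rank $r$, so near $u_0$ it is a submersion into $M$ and has a local $C^1$ section. Composing $\tilde S$ with this section gives a $C^1$ map $\eta$ into $B_U$ with $\tilde S(u,y)=\tilde S(\eta(u,y),\bar y)$. Hence

$$f=f_0\circ\eta\qquad\text{near }(u_0,\bar y).\tag{5}$$

*The answer.* If $f_0$ is constant, then by (5) so is $f$ near $(u_0,\bar y)$. Answer with this constant and shrink $B$ around that point. Both conditions hold for $\tilde\psi$.

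Otherwise choose $u_0$ and $l\in U$ with $\partial_lf_0(u_0)\ne0$, and answer $f_0(u_0)$. By (5), $f$ is $C^1$ near $(u_0,\bar y)$. The implicit function theorem therefore solves $f=f_0(u_0)$ for $u_l\in I_l$, for all values of the other coordinates in a small box. Since the entries of $\bar y$ are equal, this box can be chosen with one common interval, the new $J$, for all indices in $C$.

Move $l$ to $Z$. Condition (A) now holds with the new answer included, because $I_l$ lies above $J$. Only one spanning vector has been removed from $\tilde R(u)$, so (4) holds for $\tilde\psi$, and a second repair restores (B).

*The maps $\gamma^g$.* Since $2\kappa<n$, each set $C$ stays non-empty throughout. At the end, for each vector, fix $u\in B_U$. Let $\gamma^g(y)$ be a tame choice of the extension of $(u,(y,\dots,y))$ given by (A). This vector is consistent and has minimum $y$. □

We now apply the lemma at successive levels of a graph. Each application leaves one free parameter per subgraph, and these parameters form the hidden vectors of the next level.

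**Proposition 3.** *Let $k\ge3$ and $\Delta\ge2$. There is a graph of maximum degree at most $\Delta$, with a source $s$ and a node $s'$, such that every tame network of width $m$ that outputs $\mathbf d_{s'}^{(k)}$ for all edge weights in $[1,2]$ has depth*

$$T>\Big\lfloor\frac{k-1}2\Big\rfloor\Big\lceil\frac{\Delta-1}{4m}\Big\rceil.$$

*This holds even if the network is designed for this graph and the initial states contain unique identifiers.*

*Proof.* Put $n=\Delta-1$, $L=\lfloor(k-1)/2\rfloor$ and $\lambda=\lceil n/(4m)\rceil$.

Let $H_0$ be one edge of variable weight, with a left and a right terminal. To form $H_{\ell+1}$, take $n$ copies of $H_\ell$ and two new terminals. Join the new left terminal to the $n$ old left terminals by edges of weight $1$, and do the same on the right. The terminals of a copy of $H_\ell$ have *level* $\ell$.

Our graph is $H_L$, with terminals $s$ and $s'$. Its degrees are at most $n+1=\Delta$. Every simple path from $s$ to $s'$ has $2L+1\le k$ edges, exactly one of them variable, and every variable edge lies on such a path. Thus $\mathbf d_{s'}^{(k)}$ equals $2L$ plus the least variable weight.

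Suppose that $T\le L\lambda$, and add idle layers to make $T=L\lambda$. We prove the following claim for $\ell=0,\dots,L$.

*Claim.* There are an interval $J_\ell\subseteq(1,2)$ and, for every copy $K$ of $H_\ell$, a tame family $\Gamma_K(y)$, $y\in J_\ell$, of variable weights in $(1,2)$ for $K$, with $\min\Gamma_K(y)=y$ and with this property: if every $K$ receives the weights $\Gamma_K(y_K)$, then the states of all nodes of level at least $\ell$, up to time $\ell\lambda$, do not depend on the parameters $(y_K)_K$.

For $\ell=0$, take $J_0=(1,2)$ and $\Gamma_K(y)=y$. Assume the claim for some $\ell<L$, and call a node *high* if its level is at least $\ell+1$. A high node has only edges of weight $1$, and all its neighbors have level at least $\ell$. Its states up to time $\ell\lambda+1$ are therefore independent of the parameters.

Each copy of $H_{\ell+1}$ carries a hidden vector in $J_\ell^n$, formed by the parameters of its $n$ subcopies. We describe a strategy that determines the states of all high nodes at the times $t=\ell\lambda+2,\dots,(\ell+1)\lambda$.

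Suppose their states at all times before $t$ are known. All outside neighbors of a copy $K$ of $H_\ell$ are high. Running the network inside $K$, with these known outside states, expresses the states in $K$ at time $t-1$ as known tame functions of $y_K$ alone. So the sum received in layer $t$ by a node of level $\ell+1$ consists of one known tame function of $y_K$ for each of its $n$ subcopies, plus a known message from level $\ell+2$ if that level exists. This sum is found with $m$ sum queries. Nodes of higher level have only high neighbors and need no queries.

A copy of $H_{\ell+1}$ has two terminals, so its hidden vector receives $\kappa=2m(\lambda-1)$ queries in total, and $2\kappa<n$. Let $J_{\ell+1}$ and $\gamma^{K'}$ be given by Lemma 2, where $K'$ ranges over the copies of $H_{\ell+1}$. Define $\Gamma_{K'}(y)$ by giving the $i$-th subcopy of $K'$ the parameter $\gamma_i^{K'}(y)$. Its least variable weight is $y$. The answers, and hence the states of the high nodes up to time $(\ell+1)\lambda$, do not depend on the new parameters. This proves the claim.

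For $\ell=L$, the final state of $s'$ is constant as $y$ ranges over $J_L$, whereas $\mathbf d_{s'}^{(k)}=2L+y$. So the network is not exact. □

We have $\lfloor(k-1)/2\rfloor\ge k/4$ and $\lceil(\Delta-1)/(4m)\rceil\ge\lceil\Delta/(8m)\rceil\ge\frac18\lceil\Delta/m\rceil$. Propositions 2 and 3 therefore prove the Theorem.

**Limits of GIN.** Finally, we show why the architecture of [4] has to be extended. Call a network *GIN-like with $m$ edge channels* if it starts from $\mathbf e_s$ and its layers have the form

$$\mathbf x_v\leftarrow\mathrm{UPD}_t\Big(\mathbf x_v,\ \sum_{u\in N(v)}E(\mathbf W_{uv})\otimes\mathbf x_u\Big),$$

where $E:\mathbb R_+\to\mathbb R^m$ is a tame encoder and $\otimes$ is the outer product. The updates, state dimensions, decoder and depth are arbitrary. The networks of [4] have $m=1$. Related limitations of ReLU networks whose messages ignore the receiver are proved in [9, 15].

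**Proposition 4.** *Let $k\ge2$. Every GIN-like network with $m$ edge channels fails to compute $\mathbf d^{(k)}$ exactly on some graph of maximum degree $2m+2$. Its error over all weighted graphs is unbounded.*

*Proof.* For a list $w=(w_0,\dots,w_{n-1})$, take nodes $s$, $a_0,\dots,a_{n-1}$ and $b_0,\dots,b_{n-1}$. Join $s$ to each $a_i$ with weight $1$, and join $a_i$ to $b_j$ with weight $w_{(i+j)\bmod n}$. Then $\mathbf d_{b_j}^{(k)}=1+\min w$. By induction on the layers, all $a_i$ share one state and all $b_j$ share one state. For fixed $n$, all states depend on $w$ only through $\sum_iE(w_i)$.

Lemma 2, with $P=1$, $\kappa=m$ and $n=2m+1$, gives lists with equal sums and different minima. This proves the first statement.

For the second, a tame function of one variable is $C^1$ outside a finite set [7]. For large $\alpha$, the spaces $\operatorname{span}\{E'(\xi):\xi>\alpha\}$ are thus defined and decreasing, so they eventually equal a fixed space $V$. Take $\alpha$ in this range and any $\beta>\alpha$. Then $E(\beta)-E(\alpha)\in V$, and there are $\xi_1,\dots,\xi_r>\beta$ such that the $E'(\xi_i)$ form a basis of $V$. By the inverse function theorem, for a large integer $p$ there are $\zeta_i>\beta$ near $\xi_i$ with

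$$\sum_{i=1}^r\big(E(\zeta_i)-E(\xi_i)\big)=\frac{E(\beta)-E(\alpha)}p.$$

Form one list from $\alpha$ and $p$ copies of each $\zeta_i$, and another from $\beta$ and $p$ copies of each $\xi_i$. They have equal lengths and equal sums of encodings, and their minima are $\alpha$ and $\beta$. On one of them the error is at least $(\beta-\alpha)/2$, which can be arbitrarily large. □

## 4 Conclusion

Sum aggregation can carry out tropical DP exactly, with the Maslov constant fixed at $1$ and with one network for all graphs. Any positive error is attainable in $k+1$ layers of width one, while zero error at width $m$ requires $\Theta(k\lceil\Delta/m\rceil)$ tame layers in the worst case. We have not determined the best constant in eq. (1). The graphs in Proposition 3 have $O(\Delta^{\lfloor(k-1)/2\rfloor})$ nodes, and the optimal depth for large $k$ as a function of the number of nodes remains open.
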